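# A Short Proof of the Query and Borel Hierarchy Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier for a set $\mathcal A$ of functions asks first-order questions about a function $f$ and must decide, in the limit, whether $f\in\mathcal A$. The main theorem of Gasarch, Pleszkoch, Stephan and Velauthapillai [5, Theorem 5.2] locates the classifiable sets in the Borel hierarchy and shows that each additional block of quantifiers makes classifiers stronger.

We give a short, self-contained proof of all five parts of this theorem. One normal form for Borel sets supplies both (1) the questions a classifier should ask and (2) the function on which a weaker classifier fails. No simulation of one classifier by another is needed, and the strictness of the Borel hierarchy is not assumed. The separating sets are explicit, and the stronger classifier needs only the language $[+,\times]$ and one mindchange.

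## 1 Introduction

Let $\langle i,x\rangle=(i+x)^2+x$. View a function $f$ as a table whose $i$-th column is $f(\langle i,0\rangle),f(\langle i,1\rangle),\ldots$, and let $\mathcal S$ be the set of functions that have a column without a 1. With existential questions you can tell in the limit whether $f\in\mathcal S$. Say NO, ask column by column whether there is a 1, and switch to YES at the first negative answer.

Now suppose that $M$ tries to do the same from the initial segments $f{\restriction}x=f(0)\cdots f(x-1)$ alone. Write the behavior of $M$ into its own input:

$$f(y)=\begin{cases}1&\text{if } y=\langle i,x\rangle,\ x\ge i\text{ and }M(f{\restriction}x)\ne\mathrm{NO};\\0&\text{otherwise.}\end{cases}$$

This is a valid recursion since $x\le\langle i,x\rangle$. Column $i$ has no 1 iff $M$ says NO from step $i$ on. So $f\in\mathcal S$ iff $M$ converges to NO on $f$, and $M$ fails.

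We will see that this argument works at every level. Membership of $f$ in a Borel set can be written as a fixed pattern of quantifiers applied to a table whose $y$-th bit depends only on $f{\restriction}y$ (Theorem 3.2). Asking about the columns of the table gives the classifiers. Choosing $f$ to be its own table gives the separations.

The proof in [5] takes a longer route. Its upper bound is an induction that starts from Ben-David's characterization [3] of classification without queries and uses a simulation trading quantifiers for mindchanges [5, Theorems 3.2, 3.8 and 4.2]. Its separations use a harder converse simulation [5, Theorem 4.3] to show that a collapse at one level would spread upward. This contradicts the strictness of the Borel hierarchy, which is quoted from [4]. All of these steps are removed here. We keep from [5] the description of a classifiable set as a limit, and the two search procedures in parts (b) and (c).

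The tools behind the normal form are classical. The quantifier patterns define the canonical complete Borel sets; see Sikorski [8] and Engelking, Holsztyński and Sikorski [4]. Theorem 3.2 is the usual completeness induction, arranged so that the reduction is a contraction. The use of a fixed point to bound Borel rank from below goes back, to our knowledge, to [8], and contractions are familiar from the games of Wadge [10]; see Motto Ros [7]. Sipser [9] and Leach [6] obtain such lower bounds by restricting infinite circuits. Alexander [1, 2] proves characterizations close to those of [5] for guessers that need not be recursive. His questions either have atomic formulas that read whole initial segments or ask directly about Borel sets. Our contribution is the observation that the one normal form gives the whole theorem of [5], with the exact quantifier counts.

## 2 Definitions and Notations

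The model is that of [5]. Fix an alphabet $\Sigma$ with $\{0,1\}\subseteq\Sigma\subseteq\mathsf N$. Let $\mathcal F=\Sigma^\omega$, and let $\overline{\mathcal A}$ be the complement of $\mathcal A\subseteq\mathcal F$. The prefix of length $x$ of a function or string $f$ is $f{\restriction}x$. The basic open sets are $\mathcal F_\sigma=\{f\mid f\text{ extends }\sigma\}$ for $\sigma\in\Sigma^*$.

**Definition 2.1** A *query language* $L$ is a first-order language with equality, numerals, symbols for some fixed functions and relations on $\mathsf N$ (not necessarily recursive), and a symbol for the unknown function $f$. A *query* is a sentence of $L$.

Queries are put into prenex form before they are asked. A query beginning with $\forall$ can be replaced by its negation, so requiring the first quantifier to be $\exists$ changes nothing.

**Definition 2.2** A *classifier* over $L$ is a total Turing machine which, given the string of answers received so far, outputs a guess from $\{\mathrm{YES},\mathrm{NO},\mathrm{DK}\}$ and its next query. Here DK means "don't know". It *classifies* $\mathcal A$ if its guesses converge to YES on every $f\in\mathcal A$ and to NO on every $f\in\overline{\mathcal A}$.

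$\mathrm{QDE}[L]$ is the collection of sets classified over $L$. In $\mathrm Q_a\mathrm{DE}[L]$ every query has at most $a$ blocks of like quantifiers. A subscript $c$ on DE allows at most $c$ mindchanges, not counting the initial change from DK. Writing $all$ for $L$ denotes the union over all languages.

**Definition 2.3** $\mathbf\Sigma_1$ is the class of open sets. $\mathbf\Pi_\alpha$ consists of the complements of $\mathbf\Sigma_\alpha$ sets, and $\mathbf\Delta_\alpha=\mathbf\Sigma_\alpha\cap\mathbf\Pi_\alpha$. For $\alpha>1$, $\mathbf\Sigma_\alpha$ consists of the countable unions of sets from $\bigcup_{\beta<\alpha}\mathbf\Pi_\beta$.

**Note 2.4** We need only two facts about these classes.

(i) *If $\beta<\alpha$ then $\mathbf\Sigma_\beta\cup\mathbf\Pi_\beta\subseteq\mathbf\Delta_\alpha$.* This follows from the definition, since an open set is a countable union of sets $\mathcal F_\sigma$ and these are closed.

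(ii) *$\mathbf\Sigma_\alpha$ is closed under countable unions, $\mathbf\Pi_\alpha$ under countable intersections, and $\mathbf\Delta_\alpha$ under finite Boolean combinations.* The first two claims are immediate. For the third it suffices that $\mathbf\Sigma_\alpha$ is closed under finite intersections. This is clear for open sets. For $\alpha>1$ it follows from (i), the second claim and $\bigcup_m\mathcal A_m\cap\bigcup_n\mathcal B_n=\bigcup_{m,n}(\mathcal A_m\cap\mathcal B_n)$.

## 3 A Normal Form for Borel Sets

Throughout this section $1\le\alpha\le\omega+1$. The map $\langle i,x\rangle=(i+x)^2+x$ satisfies $x\le\langle i,x\rangle$. It is one-one because $(i+x)^2\le\langle i,x\rangle<(i+x+1)^2$.

**Definition 3.1** The $i$-th *column* of $X\subseteq\mathsf N$ is $X[i]=\{x\mid\langle i,x\rangle\in X\}$. Define properties $P_\alpha$ of sets of numbers by

$$P_1(X)\Leftrightarrow X\ne\emptyset,\qquad P_\alpha(X)\Leftrightarrow(\exists i)\,\neg P_{\alpha_i}(X[i])\quad\text{for }\alpha>1.$$

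Here $\alpha_i$ is the predecessor of $\alpha$ if $\alpha\neq\omega$, and $\alpha_i=i+1$ if $\alpha=\omega$. For $W\subseteq\Sigma^*$ and $f\in\mathcal F$ let

$$W(f)=\{x\mid f{\restriction}x\in W\}.$$

**Theorem 3.2** *For every $\mathcal A\in\mathbf\Sigma_\alpha$ there is a set $W\subseteq\Sigma^*$ such that $\mathcal A=\{f\mid P_\alpha(W(f))\}$.*

**Proof:** We use induction on $\alpha$. If $\mathcal A$ is open, take $W=\{\sigma\mid\mathcal F_\sigma\subseteq\mathcal A\}$.

For $\alpha>1$, Note 2.4(i) lets us write $\mathcal A=\bigcup_i\overline{\mathcal B_i}$ with $\mathcal B_i\in\mathbf\Sigma_{\alpha_i}$. (If $\alpha=\omega$, insert empty terms into the union so that each original term has a large enough index.) Take $W_i$ for $\mathcal B_i$ from the induction hypothesis, and let

$$W=\{\sigma\mid(\exists i,x)[\,|\sigma|=\langle i,x\rangle\wedge\sigma{\restriction}x\in W_i\,]\}.$$

Then $W(f)[i]=W_i(f)$ for all $f$ and $i$. Hence

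$$P_\alpha(W(f))\Leftrightarrow(\exists i)\,\neg P_{\alpha_i}(W_i(f))\Leftrightarrow(\exists i)[f\notin\mathcal B_i]\Leftrightarrow f\in\mathcal A.\qquad∎$$

**Corollary 3.3** *The set $\mathcal S_\alpha=\{f\mid P_\alpha(f^{-1}(1))\}$ is not in $\mathbf\Pi_\alpha$.*

**Proof:** Otherwise Theorem 3.2 gives a set $W$ for $\overline{\mathcal S_\alpha}$. Define $f$ by recursion: $f(x)=1$ if $f{\restriction}x\in W$, and $f(x)=0$ if not. Then $f^{-1}(1)=W(f)$, so

$$f\in\mathcal S_\alpha\Leftrightarrow P_\alpha(W(f))\Leftrightarrow f\notin\mathcal S_\alpha,$$

a contradiction. ∎

## 4 Sets Defined by Queries

We first bound what a query can say, and then write down the queries we will use.

**Theorem 4.1** *A query with at most $a$ quantifier blocks defines a $\mathbf\Delta_{a+1}$ set.*

**Proof:** Evaluating a quantifier-free sentence reads finitely many values of $f$. So the sets where it is true and where it is false are both open. A block of quantifiers is a countable union or intersection over the numerals substituted for its variables. By Note 2.4 this leads from $\mathbf\Delta_k$ to $\mathbf\Delta_{k+1}$. ∎

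**Note 4.2** Suppose that $L$ contains $+$ and $\times$, and that a formula $\theta(x)$, which may mention $f$, defines a set $X\subseteq\mathsf N$. Then $\theta(\langle i,x\rangle)$ defines $X[i]$. For finite $n$, the statement $P_n(X)$ is the query

$$(\exists x_1)\neg(\exists x_2)\cdots\neg(\exists x_n)\;\theta(\langle x_1,\langle x_2,\ldots\langle x_{n-1},x_n\rangle\ldots\rangle\rangle),$$

read as $(\exists x_1)\theta(x_1)$ when $n=1$. This query is computable from $n$ and $\theta$. It has $n$ blocks if $\theta$ is quantifier-free.

We apply this to the sets $f^{-1}(1)$ and $W(f)$ and their iterated columns. The first is defined by $f(x)=1$. For the second, list $\Sigma^*$ as $\sigma_0,\sigma_1,\ldots$ and give $L$ a symbol for the relation

$$R_W(x,s,y,v)\Leftrightarrow\sigma_s\in W\wedge|\sigma_s|=x\wedge(y<|\sigma_s|\Rightarrow\sigma_s(y)=v).$$

Then $(\exists s)(\forall y)\,R_W(x,s,y,f(y))$ defines $W(f)$.

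## 5 Classification and the Borel Hierarchy

We can now prove [5, Theorem 5.2].

**Theorem 5.1** *Let $\mathcal A\subseteq\mathcal F$ and $a\in\mathsf N$.*

(a) $\mathcal A\in\mathrm Q_a\mathrm{DE}[all]\Rightarrow\mathcal A\in\mathbf\Delta_{a+2}$.

(b) $\mathcal A\in\mathrm{QDE}_0[all]\Leftrightarrow\mathcal A\in\mathbf\Delta_\omega$.

(c) $\mathcal A\in\mathrm{QDE}[all]\Leftrightarrow\mathcal A\in\mathbf\Delta_{\omega+1}$.

(d) *Not every Borel set is in* $\mathrm{QDE}[all]$.

(e) $\mathrm Q_0\mathrm{DE}[all]\subsetneq\mathrm Q_1\mathrm{DE}[all]\subsetneq\mathrm Q_2\mathrm{DE}[all]\subsetneq\cdots\subsetneq\mathrm{QDE}_0[all]\subsetneq\mathrm{QDE}[all]$.

**Proof:** **(a), and "$\Rightarrow$" in (b) and (c):** Let $M$ classify $\mathcal A$, and let $\mathcal Y_n$ be the set of functions on which $M$ guesses YES after $n$ answers. Then

$$\mathcal A=\bigcup_n\bigcap_{m\ge n}\mathcal Y_m.$$

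There are only finitely many answer strings of length at most $n$, so $\mathcal Y_n$ is a finite Boolean combination of sets defined by queries. Theorem 4.1 and Note 2.4 now give the following.

- Each $\mathcal Y_n$ lies in some $\mathbf\Delta_k$ with $k$ finite, so $\mathcal A\in\mathbf\Sigma_{\omega+1}$.
- If all queries have at most $a$ blocks, then each $\mathcal Y_n$ lies in $\mathbf\Delta_{a+1}$, so $\mathcal A\in\mathbf\Sigma_{a+2}$.
- If $M$ makes no mindchanges, then $\mathcal A=\bigcup_n\mathcal Y_n\in\mathbf\Sigma_\omega$.

Exchanging YES and NO gives the same bounds for $\overline{\mathcal A}$.

**(b), "$\Leftarrow$":** Theorem 3.2 with $\alpha=\omega$ gives $W$ for $\mathcal A$ and $V$ for $\overline{\mathcal A}$. Thus

$$f\in\mathcal A\Leftrightarrow(\exists i)\,\neg P_{i+1}(W(f)[i]),\qquad f\notin\mathcal A\Leftrightarrow(\exists i)\,\neg P_{i+1}(V(f)[i]).$$

For $i=0,1,\ldots$ ask $P_{i+1}(W(f)[i])$ and $P_{i+1}(V(f)[i])$, using Note 4.2. Guess DK until some answer is negative, which must happen. From then on guess YES if that query concerned $W$, and NO if it concerned $V$. This guess is correct.

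**(c), "$\Leftarrow$":** Theorem 3.2 with $\alpha=\omega+1$ gives $W$ and $V$ such that

$$f\in\mathcal A\Leftrightarrow(\exists i)(\forall j)\,P_{j+1}(W(f)[i][j]),\qquad f\notin\mathcal A\Leftrightarrow(\exists i)(\forall j)\,P_{j+1}(V(f)[i][j]).$$

Go through the candidates $(W,0),(V,0),(W,1),(V,1),\ldots$ in order. While at $(U,i)$, guess YES if $U=W$ and NO if $U=V$, and ask $P_{j+1}(U(f)[i][j])$ for $j=0,1,\ldots$. At the first negative answer move to the next candidate. Some candidate has only positive answers, and every such candidate carries the correct guess. The classifier stays forever at the first of them.

**(d):** We have

$$\mathcal S_{\omega+1}=\bigcup_i\bigcap_j\{f\mid P_{j+1}(f^{-1}(1)[i][j])\},$$

which is Borel by Note 4.2 and Theorem 4.1. By Corollary 3.3 and (c), it is not in $\mathrm{QDE}[all]$.

**(e):** By (a) and (b), $\mathrm Q_a\mathrm{DE}[all]\subseteq\mathbf\Delta_{a+2}\subseteq\mathbf\Delta_\omega=\mathrm{QDE}_0[all]$. The other inclusions hold by definition.

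For $2\le\alpha\le\omega$, classify $\mathcal S_\alpha$ as in the introduction. Guess NO, ask $P_{\alpha_i}(f^{-1}(1)[i])$ for $i=0,1,\ldots$, and switch to YES for good at the first negative answer. By Note 4.2 the $i$-th query has $\alpha_i$ blocks. Since $\mathcal S_\alpha\notin\mathbf\Pi_\alpha$, parts (a) and (b) give

$$\mathcal S_{a+2}\in\mathrm Q_{a+1}\mathrm{DE}_1[+,\times]-\mathrm Q_a\mathrm{DE}[all],\qquad\mathcal S_\omega\in\mathrm{QDE}_1[+,\times]-\mathrm{QDE}_0[all].$$

So all the inclusions are proper. ∎

**Note 5.2** The upper bounds never use that $M$ is recursive, so Theorem 5.1 also holds for classifiers with arbitrary oracles. In the other direction, (b) and (c) each use one fixed machine, without an oracle, over the language $[+,\times,R_W,R_V]$. Only the meaning of the two relation symbols depends on $\mathcal A$. Hence the theorem also holds when query languages may have only finitely many function and relation symbols.
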